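# The Sharp Oracle Inequality for Persistent Multivariate Dynamic Quantile Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Llorens-Terrazas (2022) bounds the regret of check loss minimization over multivariate conditional autoregressive quantile forecasts by a term of order $\sqrt{\log T/T}$. I find the optimal bound, with its leading constant, when the feedback matrix may have norm up to $1-1/m$ and $m$ diverges no faster than a small power of $T$. The number of series $N$ is fixed and the forecasts have bounded mean square. The data are $\beta$-mixing, with more than two moments and a nondegenerate spectrum, and $\sigma^2$ controls the long run variances of the loss and of its increments. The minimax regret is then $\sigma\sqrt{2H/T}$ to first order, and check loss minimization attains it. Under the column sum norm used in that paper, $H=N\log\log m$. Under the spectral norm with $N\ge2$, $H=\lfloor N/2\rfloor\log m$. For every operator norm, $H$ is an explicit integer multiple of $\log\log m$ or of $\log m$. The lower bound uses asymmetric absolute value regressors and outcomes with a gap in their support.

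**Keywords:** Multivariate conditional quantile, minimax lower bound, near unit root, matrix contractions.

**JEL:** C14, C22, C53.

## 1 Introduction

The CAViaR model of Engle and Manganelli (2004) and its multivariate version (White, Kim, and Manganelli, 2015) forecast quantiles by feeding past forecasts back through a matrix $B$. Llorens-Terrazas (2022), henceforth LT, gives an oracle inequality for this class that allows for misspecification. For $N$ series, $T$ observations and $p$ parameters, its remainder is

$$2\sigma\sqrt{\frac{p\log T}{NT}},\tag{1}$$

where $\sigma^2$ is interpreted as a bound on the long run variance of the loss. LT calls this rate near optimal but gives no lower bound. Stability is imposed by bounding the absolute column sums of $B$ by a fixed $\overline B<1$.

This paper shows that the choice of column sums determines how far (1) can be improved. Write $\overline B=1-1/m$ and let the memory $m$ diverge with $T$. Suppose that the data have $k>2$ moments and that $m\le T^a$ with $3a+2/k<1$. Under Condition 1 below, which collects the assumptions listed in the abstract, the best remainder that any estimator can guarantee is, to first order, as follows.

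| Norm that bounds $B$ | Optimal remainder |
|---|---|
| Column sum, or any $\ell_q$ operator norm with $q\ne2$ | $\sigma\sqrt{2N\log\log m/T}$ |
| Spectral norm, $N\ge2$ | $\sigma\sqrt{2\lfloor N/2\rfloor\log m/T}$ |

The estimator studied by LT attains both. Take $m=T^a$ and note that $p/N=2N+1$ for the class considered here. Under LT's constraint, $\log T$ in (1) can then be reduced to $\log\log T$ and no further. Under the spectral norm, (1) has exactly the right order in $N$ and $T$. More generally, I compute the optimal remainder for every operator norm, and no rate between these two occurs.

The proof has three parts. First, only the eigenvalues of $B$ contribute an unbounded amount to the entropy of the class. Second, the spectra that a norm permits are counted by studying limits of powers of contractions. Third, one such spectrum is hidden in a nearly independent time series, just below the strength at which it could be recovered.

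The results connect three lines of work.

**Statistical learning theory for time series.** Brownlees and Llorens-Terrazas (2021) obtain the rate $\sqrt{p\log T/T}$ for univariate recursive forecasts. McDonald, Shalizi, and Schervish (2017) and Kuznetsov and Mohri (2017) give generalization bounds under mixing. It is well understood that chaining can remove the logarithm for a fixed class (Doukhan, Massart, and Rio, 1995). I use that technique, together with blocking (Yu, 1994). The contribution here is the exact term that remains as the class approaches the unit root.

**Unidentified parameters.** Iterated logarithms appear when a likelihood is maximized over an unidentified parameter (Hartigan, 1985). Hannan (1980) and Veres (1987) study the related problem of redundant ARMA roots. A search over frequencies costs a full logarithm (An, Chen, and Hannan, 1983). These are the two mechanisms behind the table. The lower bound uses a standard change of measure (Ingster and Suslina, 2003).

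**Linear recursions and their spectra.** DasGupta and Sontag (1996) and Hutter, Allard, and Bölcskei (2022) study the complexity of classes of linear filters. Restrictions on eigenvalues are exploited in online prediction by Hazan, Singh, and Zhang (2017) and Ran-Milo, Assos, and Hazan (2026). The eigenvalues of stochastic matrices were located by Dmitriev and Dynkin (1946) and Karpelevich (1951), and I borrow their invariant polygon argument. The use of projections that arise as limits of powers follows de Leeuw and Glicksberg (1961). I am not aware of earlier work that derives a minimax constant from the norm used to impose stability.

**Outline of the paper.** Section 2 defines the forecasts. Section 3 states the results and Section 4 divides the proofs into steps. Section 5 treats a pooled specification and Section 6 concludes. The Appendices contain the proofs.

## 2 Methodology

**Notation.** Fix $N$ and a norm on $\mathbb R^N$, and let $|||B|||$ be the induced operator norm. A *contraction* is a real matrix with $|||B|||\le1$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Write $\mathrm e(\varphi)=e^{2\pi\sqrt{-1}\varphi}$. For jointly stationary processes in $\mathbb R^N$, let $\langle f,g\rangle=N^{-1}\mathbb Ef_t'g_t$ and $\|f\|_*^2=\langle f,f\rangle$. Positive constants $c,C$ may change between lines. They never depend on $T$, $m$, or the particular process satisfying Condition 1.

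### 2.1 The class of forecasts

Let $\{Y_t\}_{t\in\mathbb Z}$ be strictly stationary in $\mathbb R^N$, and let $s:\mathbb R^N\to\mathbb R^N$ be a given measurable map with no free parameters. For $\theta=(\omega,A,B)$, consider

$$f_{\theta t}=\omega+As(Y_{t-1})+Bf_{\theta\,t-1}.$$

With $x_t=s(Y_t)-\mathbb Es(Y_t)$, the stationary solution is

$$f_{\theta t}=\mu_\theta+\sum_{h\ge0}B^hAx_{t-1-h},\qquad \mu_\theta=(\mathbf I-B)^{-1}\big(\omega+A\,\mathbb Es(Y_t)\big).\tag{2}$$

From now on $f_\theta$ denotes (2).

### 2.2 Loss function and estimation

Fix $\tau\in(0,1)$, let $\rho_\tau(y)=y(\tau-I(y<0))$, and set

$$l_t(\theta)=\frac1N\sum_{i=1}^N\rho_\tau(Y_{it}-f_{\theta it}).$$

Let $\tilde l_t(\theta)$ be the same loss when the recursion is started at a fixed vector $f_0$. The estimator $\hat\theta_T$ is a measurable minimizer of $R_T(\theta)=T^{-1}\sum_{t=1}^T\tilde l_t(\theta)$ over a set $\Theta$.

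## 3 Theory

### 3.1 Framework

**Conditional risk.** Performance is measured as in LT. For $M=\lceil\gamma T\rceil$ with $\gamma>0$ fixed, the conditional risk and the regret are

$$R(\theta)=\mathbb E\Big[\frac1M\sum_{t=T+1}^{T+M}\tilde l_t(\theta)\,\Big|\,Y_0,\dots,Y_T\Big],\qquad \mathcal E(\theta)=R(\theta)-\inf_\Theta R.$$

Also let $\overline R(\theta)=\mathbb El_t(\theta)$.

**Complexity of a norm.** Two integers describe the norm.

**Definition 1.** *The* rotation rank *$r\ge0$ is the largest integer such that some contraction has eigenvalues $\mathrm e(\varphi_1),\dots,\mathrm e(\varphi_r)$ with $1,\varphi_1,\dots,\varphi_r$ linearly independent over $\mathbb Q$.*

*The* depth *$\nu\ge1$ is the largest number of distinct nonzero contractions $P_1,\dots,P_\nu$ with $P_iP_j=P_{\min(i,j)}$ for all $i,j$. For $m\ge3$, put*

$$H=H(m)=\begin{cases}r\log m,&r\ge1,\\ \nu\log\log m,&r=0.\end{cases}$$

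Lemma B.1 shows that $r=0$ and $\nu=N$ for $\ell_q$ with $q\neq2$, and that $r=\lfloor N/2\rfloor$ for $\ell_2$. The column sum norm is the case $q=1$.

### 3.2 Assumptions and main results

Fix $\kappa\ge1$, $k>2$ and $a>0$ with $3a+2/k<1$. The process, $\Theta$, $m$ and $\sigma\ge1/\kappa$ may depend on $T$. Let $l_t^0=N^{-1}\sum_i\rho_\tau(Y_{it})$ and $y_t=l_t^0-\mathbb El_t^0$.

**Condition 1.**

*(i) $3\le m\le T^a$. The set $\Theta$ is compact, and $|||B|||\le\overline B=1-1/m$ and $\|f_\theta\|_*\le1$ on $\Theta$.*

*(ii) The variables $y_t$ and $x_{it}$ have $L_k$ norm at most $\kappa$. For every finitely supported sequence $(c_t)$ in $\mathbb R^N$,*
$$\kappa^{-1}\sum_t\|c_t\|_2^2\le\mathbb E\Big(\sum_tc_t'x_t\Big)^2\le\kappa\sum_t\|c_t\|_2^2.$$

*(iii) The $\beta$-mixing coefficients of $\{Y_t\}$ satisfy $\beta(h)\le\kappa e^{-h/(\kappa m)}$ for $h\ge1$.*

*(iv) For all $n\ge m$ and $\theta,\dot\theta\in\Theta$,*
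$$\operatorname{Var}\sum_{t=1}^nl_t(\theta)\le\sigma^2n,\qquad\operatorname{Var}\sum_{t=1}^n\big(l_t(\theta)-l_t(\dot\theta)\big)\le\kappa\sigma^2n\|f_\theta-f_{\dot\theta}\|_*.$$

**Remarks.** Part (i) holds the size of the forecasts fixed while their memory grows. Part (ii) bounds the spectral density of the regressors above and below. Part (iv) makes precise the reading of $\sigma^2$ as a long run variance. Correct specification is not assumed.

**Theorem 1 (Upper bound).** *For every $\varepsilon>0$ there are constants $c,C$ such that, under Condition 1, for all sufficiently large $T$ and all $1\le u\le\log T$,*

$$\mathcal E(\hat\theta_T)\le(1+\varepsilon)\,\sigma\sqrt{\frac{2H}T}+C\sigma\sqrt{\frac uT}$$

*with probability at least $1-e^{-u}-T^{-c}$. The constants and the threshold for $T$ depend only on $\varepsilon,\kappa,k,a,\gamma,f_0,N$ and the norm.*

**Theorem 2 (Lower bound).** *Let $s(y)=(\rho_\tau(y_1),\dots,\rho_\tau(y_N))'$, and let $m\to\infty$ with $m\le T^a$. For every $\varepsilon>0$ there are constants $\kappa,\sigma$ with the following property. For all large $T$ there are a set $\Theta$ and a finite family $\mathcal P_T$ of processes, each satisfying Condition 1 with this $\Theta$, such that*

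$$\inf_{\tilde\theta}\max_{P\in\mathcal P_T}P\left(\mathcal E(\tilde\theta)\ge(1-\varepsilon)\,\sigma\sqrt{\frac{2H}T}\right)\longrightarrow1.$$

*The infimum is over all $\Theta$-valued estimators based on $Y_0,\dots,Y_T$. The set $\Theta$ consists of all parameters allowed by Condition 1(i), and $|\sigma^2-\tau(1-\tau)/N|\le\varepsilon$.*

When $m\to\infty$, choose $u\to\infty$ with $u=o(H)$ in Theorem 1. The two bounds then agree to first order. For the column sum norm, the choice $u=\log\log T$ gives regret $O(\sigma\sqrt{\log\log T/T})$ at LT's confidence level, uniformly over $m\le T^a$.

### 3.3 Additional Discussion

Condition 1 differs from the hypothesis of LT. That paper fixes $\Theta$, places mixing on the loss and a dominating process, requires $k>p+2$, and allows parameters in $s$. Its explicit constant $\sigma$ depends on $\overline B$. The comparison with (1) therefore rests on the interpretation of $\sigma$ that LT proposes. For bounded $m$, Theorem 1 gives regret $O_P(\sigma/\sqrt T)$.

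LT also requires $A$ to be nonsingular. Theorem 1 permits this restriction. Theorem 2 remains true if $\Theta$ is restricted by $|\det A|\ge\underline A_T$ for a small enough $\underline A_T>0$, because the finitely many oracles can be approximated within $\Theta$ by parameters with nonsingular $A$.

Sharpness is meant in the worst case sense. The outcomes in Theorem 2 are bimodal, with a gap that widens with $m$. No lower bound is claimed for densities that are bounded away from zero near the quantile.

## 4 Sketch of proof of Theorems 1 and 2

**Step 1: Basic inequality.** Let $q=\lceil m\log^2T\rceil$, and let $l_t^q(\theta)$ be the loss obtained by keeping only the terms $h<q$ in (2). Define $Z(\theta)=\sum_{t=1}^T(l_t^q(\theta)-\mathbb El_t^q(\theta))$, and let $\theta^*$ minimize $\overline R$ over $\Theta$.

**Proposition 1.** *Under Condition 1 there is a random variable $\zeta$ with $\mathbb E\zeta\le Cq^{3/2}/T$ such that $\sup_\Theta|R-\overline R|\le\zeta$ and*

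$$\mathcal E(\hat\theta_T)\le\frac1T\Big(\sup_\Theta|Z|+|Z(\theta^*)|\Big)+4\zeta.$$

Since $3a<1$, Markov's inequality gives $\zeta\le T^{-1/2-c}$ with probability at least $1-T^{-c}$ for large $T$.

**Step 2: Covering.** This is the step at which the geometry of the norm enters.

**Proposition 2.** *Under Condition 1, for every $\varepsilon>0$ there is $C$ such that, for $0<\delta\le1$, the set $\Theta$ has a $\delta$-net for the distance $\|f_\theta-f_{\dot\theta}\|_*$ with log cardinality at most $(1+\varepsilon)H+C\log(2/\delta)$.*

**Step 3: Concentration inequality.**

**Proposition 3.** *In the setting of Theorem 1, with probability at least $1-e^{-u}-T^{-c}$,*

$$\sup_\Theta|Z|+|Z(\theta^*)|\le\sigma\sqrt T\Big((1+\varepsilon)\sqrt{2H}+C\sqrt u\Big).$$

**Step 4: Many different forecasts.** Fix $\eta\in(0,1)$. In this step and the next, the $x_{it}$ are i.i.d. uniform with mean zero and variance $\eta^2$, and constants may depend on $\eta$. By (2), a forecast is specified by $(\mu,A,B)$.

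A *$(d,J)$-menu* is a family of filters $g_{jv,t}=\sum_{h\ge0}G_{jv,h}x_{t-1-h}$, for $1\le j\le d$ and $1\le v\le J$, with four properties:

(a) $\|g_{jv}\|_*^2=1/d$, and filters with different indices $j$ are orthogonal.

(b) $\sum_v\langle g_{jv},f\rangle^2\le C\|f\|_*^2$ for every $j$ and every forecast $f$.

(c) $\sum_{h\ge n}\|G_{jv,h}\|_F\le C\sqrt m\,\overline B^{\,n}$ for all $n\ge0$.

(d) For each $\mathbf v\in\{1,\dots,J\}^d$, the sum $F^{\mathbf v}=\sum_jg_{jv_j}$ is a forecast with $|||B|||\le\overline B$.

**Proposition 4.** *For large $m$ there is a $(d,J)$-menu with $d$ fixed and $d\log J/H\to1$ as $m\to\infty$.*

**Step 5: Hiding the oracle.** Let $\sigma_0^2=\tau(1-\tau)/N$.

**Proposition 5.** *Let $s$ and $m$ be as in Theorem 2, and suppose that $(d,J)$-menus exist with $d$ fixed, $J\to\infty$ and $J\le T$. For large $T$ there are processes $P_{\mathbf v}$ that satisfy Condition 1 with a fixed $\kappa$, with $\sigma=(1+\eta)\sigma_0+\eta$, and with a common set $\Theta$ as in Theorem 2. If $\mathbf v$ is uniformly distributed, then, uniformly over estimators and with probability tending to one,*

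$$\overline R(\tilde\theta)-\inf_\Theta\overline R\ge(1-\eta)^2\sigma_0\sqrt{2d\log J/T}.$$

*Proof of the theorems.* Propositions 1 and 3 give Theorem 1. Propositions 1, 4 and 5, with $\eta$ small, give Theorem 2. □

## 5 Application to pooled Growth-at-Risk forecasts

The Growth-at-Risk exercise in LT uses common dynamics, $A=\alpha\mathbf I$ and $B=b\mathbf I$, with an intercept for each series.

**Corollary 1.** *If the class is restricted to this form, with $s$ still fixed, Theorems 1 and 2 hold for every norm with $H=\log\log m$.*

In the least favorable examples $\sigma^2$ is close to $\tau(1-\tau)/N$. The optimal regret there is therefore close to

$$\sqrt{\frac{2\tau(1-\tau)\log\log m}{NT}}\ \text{ with pooling},\qquad\sqrt{\frac{2\tau(1-\tau)\log\log m}{T}}\ \text{ for the full column sum class}.$$

This gives an exact form, in these examples, to LT's remark that $NT$ acts as an effective sample size for pooled specifications.

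## 6 Concluding Remarks

Under Condition 1, check loss minimization is minimax to first order as the feedback bound approaches one. Among the $2N^2+N$ parameters, only the eigenvalues of $B$ affect the leading term. If contractions can rotate through arbitrary angles, each independent angle contributes $\log m$ to the complexity. Otherwise, as with column sums, each independent decay rate contributes $\log\log m$. I leave open the case $m\ge T^{1/3}$ and the case of growing $N$.

## A Proofs

Two standard tools are used. *Berbee's lemma* (Berbee, 1979) states that a random vector whose $\beta$-coefficient with another random vector is $\beta$ has a copy that is independent of the latter and equals the original with probability $1-\beta$. *Bernstein's inequality* states that a sum of independent centered variables, each bounded by $D$ and with total variance at most $V$, exceeds $\sqrt{2Vw}+Dw$ in absolute value with probability at most $2e^{-w}$.

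By Condition 1(ii), $\|f_\theta-f_{\dot\theta}\|_*^2$ is within constant factors of

$$\|\mu_\theta-\mu_{\dot\theta}\|_2^2+\sum_{h\ge0}\|B^hA-\dot B^h\dot A\|_F^2.\tag{3}$$

In the same way, $\|\mu_\theta\|_2^2+\sum_h\|B^hA\|_F^2\le C$ on $\Theta$. In particular $A$ is bounded, so $\|B^hA\|_F\le C\overline B^{\,h}$.

### A.1 Upper bound

*Proof of Proposition 1.* Put $W_t=1+|y_t|+(\sum_{h=1}^q\|x_{t-h}\|_2^2)^{1/2}$, so that $\|W_t\|_{L_2}\le C\sqrt q$. The check loss is Lipschitz, and the Cauchy–Schwarz inequality gives

$$|l_t^q(\theta)-\mathbb El_t^0|\le CW_t,\qquad|l_t^q(\theta)-l_t^q(\dot\theta)|\le CW_t\|f_\theta-f_{\dot\theta}\|_*.\tag{4}$$

Moreover,

$$\Big\|\sup_\Theta|l_t-l_t^q|\Big\|_{L_2}\le Cm\,e^{-\log^2T}.\tag{5}$$

Both (5) and $\beta(q)$ vanish faster than every power of $T$.

The same estimates give $\mathbb E\sup_\Theta\|f_{\theta0}\|_2\le C\sqrt q$. Starting at $f_0$ changes the forecast at time $t$ by $B^t(f_0-f_{\theta0})$. Hence $\sum_{t\ge1}\mathbb E\sup_\Theta|\tilde l_t-l_t|\le Cm\sqrt q$, and

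$$\mathbb E\sup_\Theta|R_T-\overline R-Z/T|\le Cq^{3/2}/T.$$

For the conditional risk, consider
$$\mathbb E\sup_\Theta\big|\mathbb E[l_t^q\mid Y_0,\dots,Y_T]-\mathbb El_t^q\big|.$$
By (4), this is at most $C\sqrt q$. For $t>T+2q$, Berbee's lemma applied to $(Y_{t-q},\dots,Y_t)$ and the Cauchy–Schwarz inequality improve the bound to $C\sqrt{q\beta(q)}$. Summing over $t$ gives $\mathbb E\sup_\Theta|R-\overline R|\le Cq^{3/2}/T$.

Let $\zeta$ be the larger of $\sup_\Theta|R_T-\overline R-Z/T|$ and $\sup_\Theta|R-\overline R|$. The claim follows from $R_T(\hat\theta_T)\le R_T(\theta^*)$. □

*Proof of Proposition 2.* List the eigenvalues of $B$, with multiplicity, as $\lambda_j=|\lambda_j|\mathrm e(\varphi_j)$ with $\varphi_j\in[0,1)$. Fix an integer $Q\ge2$. The *level* of $\lambda_j$ is the integer $i_j$ with
$$Q^{-i_j-1}<1-|\lambda_j|\le Q^{-i_j}.$$
Thus $0\le i_j\le I:=\lfloor\log m/\log Q\rfloor$. The *code* of $B$ records each level $i_j$ and the first $i_j$ digits of each $\varphi_j$ in base $Q$. Let $K$ be large enough for Lemmas B.2 and B.3.

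*Counting codes when $r=0$.* Take $Q=2$. Select the smallest of the gaps $1-|\lambda_j|$, and then repeatedly select the smallest gap that exceeds $K$ times the last one selected. By Lemma B.3 this stops after at most $\nu$ selections. Every level is within a bounded distance of a selected level, so there are at most $C(I+1)^\nu$ level vectors.

By Lemma B.2, $\varphi_j$ is within $K2^{-i_j}$ of a fraction with denominator at most $K$. Given the levels, only boundedly many digit strings are therefore possible. There are at most $C(\log m)^\nu=Ce^H$ codes.

*Counting codes when $r\ge1$.* There are at most $(I+1)^N$ level vectors. Fix one. For $1\le i\le I$, let $S=\{j:i_j\ge i\}$. I claim that, given the first $i-1$ digits, the $i$th digits of $\varphi_S$ have at most $C_0Q^r$ possible values, with $C_0$ independent of $Q$.

This is immediate if $|S|\le r$. Otherwise, Lemma B.2 supplies, for every subset of $S$ of size $r+1$, a nonzero integer vector $z$ supported on it with $\|z\|_\infty\le K$ and $\operatorname{dist}(z'\varphi_S,\mathbb Z)\le KQ^{-i}$. These vectors span a space of dimension at least $|S|-r$. If they did not, their orthogonal complement would project onto some $r+1$ coordinates surjectively, contradicting the existence of a vector $z$ supported there.

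It follows that $\|V\varphi_S-w\|_\infty\le KQ^{-i}$ for an integer matrix $V$ with $|S|-r$ independent rows and an integer vector $w$. The pair $(V,w)$ belongs to a finite list depending only on $N$ and $K$. So $\varphi_S$ lies within $CQ^{-i}$ of one of boundedly many affine spaces of dimension $r$. In a cube of side $Q^{1-i}$, each such neighborhood meets at most $CQ^r$ subcubes of side $Q^{-i}$. This proves the claim.

The number of codes is at most $(I+1)^N(C_0Q^r)^I$. For a large fixed $Q$, this is at most $Cm^{r+\varepsilon}\le Ce^{(1+\varepsilon)H}$.

*From codes to forecasts.* Given its code, $\lambda_j$ lies in a set of diameter at most $CQ^{-i_j}$. Split this set into $C\delta^{-2}$ pieces so that any two points of a piece satisfy

$$|\lambda_j-\dot\lambda_j|\le\delta(1-|\lambda_j|).\tag{6}$$

We may assume $\delta\le1/2$. By Cramer's rule, each entry of $\sum_hB^hAz^h=(\mathbf I-zB)^{-1}A$ is a polynomial of degree less than $N$ divided by $\prod_j(1-\lambda_jz)$. This space of functions has the Takenaka–Malmquist basis (Walsh, 1965),

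$$\psi_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz}\prod_{i<j}\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad j=1,\dots,N,$$

which is orthonormal in $L_2$ of the unit circle.

Under (6) and for $|z|=1$, replacing $\lambda$ by $\dot\lambda$ multiplies each numerator and denominator factor by a number within $\delta$ of one. Hence $|\dot\psi_j-\psi_j|\le C\delta|\psi_j|$ on the circle.

By Parseval's identity, the $N^3$ coefficients of the entries in this basis are bounded, as is $\mu_\theta$. Divide their joint range into $(C/\delta)^{2N^3+N}$ cells of diameter at most $\delta$. By (3), parameters with the same code, pieces and cell are at distance at most $C\delta$. Choose one parameter from each nonempty class and rescale $\delta$. □

*Proof of Proposition 3.* Divide time into alternating long and short blocks, of lengths $\ell=2q\lceil\log T\rceil$ and $2q$. Fewer than $2\ell$ terms are left over. By (4), the supremum of their contribution has mean at most $C\ell\sqrt q$, so it is $o(\sqrt T)$ outside an event of probability $T^{-c}$.

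Treat the long and short blocks separately. Within either family, the block sums $S_i(\theta)$ of $l_t^q-\mathbb El_t^q$ depend on stretches of data at least $q$ periods apart. By Berbee's lemma, these stretches may be taken independent at a cost of $T\beta(q)$ in probability.

Choose $c_0>0$ with $3a/2+1/k+2c_0<1/2$, and put $b_T=T^{1/k+c_0}$. Let $\mathcal A_i$ be the event that $|y_t|$ and $\|x_t\|_2$ are at most $b_T$ throughout stretch $i$. All these events hold except with probability $CTb_T^{-k}=CT^{-kc_0}$. Put
$$\tilde S_i=S_iI(\mathcal A_i)-\mathbb E[S_iI(\mathcal A_i)].$$
Since $\mathbb ES_i=0$, the total centering is at most

$$\sum_i\|S_i\|_{L_2}\Pr(\mathcal A_i^c)^{1/2}\le C\sigma Tb_T^{-k/2}=o(\sigma\sqrt T).$$

By (4), $|\tilde S_i(\theta)|\le D$ and $|\tilde S_i(\theta)-\tilde S_i(\dot\theta)|\le D\|f_\theta-f_{\dot\theta}\|_*$, where $D=C\ell\sqrt q\,b_T\le T^{1/2-c_0}$.

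For the long blocks, Condition 1(iv) and (5) bound the total variance at each $\theta$ by $(1+o(1))\sigma^2T$. They bound the total variance of an increment over distance at most $\delta$ by $2\kappa\sigma^2T\delta$, provided $\delta\ge T^{-2}$. For the short blocks, both bounds gain a factor $1/\log T$.

Take the nets of Proposition 2 at scales $\delta_j=\delta_04^{-j}$, stopping at a scale in $[T^{-2},4T^{-2})$. Link each point to a nearest point in the preceding net. Apply Bernstein's inequality at the points of the first net and to all links, using
$$w_j=(1+\varepsilon)H+C(j+1)+u$$
for the net at scale $\delta_j$. For $C$ large, depending on $\delta_0$, the total failure probability is at most $e^{-u}/4$.

Since $w_j\le C\log T$, the terms involving $D$ add up to $o(\sqrt T)$. Passing from the last net to $\Theta$ costs at most $4D/T$. For the long blocks we obtain

$$\sup_\Theta\Big|\sum_i\tilde S_i\Big|\le(1+o(1))\sigma\sqrt{2Tw_0}+2\sigma\sqrt{\kappa T}\sum_{j\ge0}\sqrt{\delta_jw_{j+1}}+o(\sqrt T).$$

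The series is at most $2\sqrt{\delta_0(1+\varepsilon)H}+C\sqrt u$. The short blocks contribute $o(\sigma\sqrt{T(H+u)})$. At the single point $\theta^*$, Bernstein's inequality with $w=u+3$ gives $C\sigma\sqrt{Tu}$ for each family. Choose $\delta_0$ small, use $\sigma\ge1/\kappa$, and adjust $\varepsilon$ and $c$. □

### A.2 Lower bound

*Proof of Proposition 4.* I first construct vectors $u_1,\dots,u_d$ and sets $\Lambda_1,\dots,\Lambda_d$ of $J$ numbers each. They will be such that every choice of $\lambda_j\in\Lambda_j$ is realized by a real matrix with

$$|||B|||\le\overline B,\qquad Bu_j=\lambda_ju_j\quad(j\le d),\tag{7}$$

and such that every complex square summable sequence $(z_h)$ satisfies

$$\sum_{\lambda\in\Lambda_j}(1-|\lambda|^2)\Big|\sum_{h\ge0}\lambda^hz_h\Big|^2\le C\sum_{h\ge0}|z_h|^2.\tag{8}$$

*Case $r\ge1$.* Let $d=r$, $J=\lceil m\rceil$ and $\Lambda_j=\{\overline B\,\mathrm e(v/J):1\le v\le J\}$. Take a contraction as in Definition 1, with eigenvectors $u_j$. By Kronecker's theorem, the multiples of $(\varphi_1,\dots,\varphi_r)$ are dense modulo one. Limits of powers of this contraction therefore act on the $u_j$ by arbitrary prescribed numbers of modulus one. Multiplying by $\overline B$ gives (7).

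The discrete Parseval identity, followed by the Cauchy–Schwarz inequality on each residue class modulo $J$, gives (8) with constant $J(1-\overline B^2)/(1-\overline B^{2J})\le4$.

*Case $r=0$.* Let $d=\nu$ and $J=\lfloor\nu^{-1}\log_2m\rfloor$. Split the numbers $b_i=1-2^{-i}$, $1\le i\le\nu J$, into consecutive groups $\Lambda_1>\dots>\Lambda_\nu$. Take $P_j$ as in Definition 1, put $P_0=0$, and choose a nonzero real $u_j$ in the range of $P_j-P_{j-1}$. With $\lambda_{\nu+1}=0$, the matrix

$$B=\sum_j\lambda_j(P_j-P_{j-1})=\sum_j(\lambda_j-\lambda_{j+1})P_j$$

has norm at most $\lambda_1$ and satisfies (7).

The sequences $(\sqrt{1-b_i^2}\,b_i^h)_{h\ge0}$ have inner products
$$\frac{\sqrt{(1-b_i^2)(1-b_{i'}^2)}}{1-b_ib_{i'}}\le2\cdot2^{-|i-i'|/2}.$$
Their Gram matrix has bounded row sums, which gives (8).

*The menu.* For $\lambda\in\Lambda_j$, define

$$g_{j\lambda,t}=c_{j\lambda}\sqrt{1-|\lambda|^2}\sum_{h\ge0}\operatorname{Re}(\lambda^hu_j)\,x_{j,t-1-h},$$

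with $c_{j\lambda}>0$ chosen so that $\|g_{j\lambda}\|_*^2=1/d$. These constants are bounded, because $\|\operatorname{Re}(\lambda^hu_j)\|_2\ge c|\lambda|^h$. This inequality is clear in the real case. In the complex case it holds because $\operatorname{Re}u_j$ and $\operatorname{Im}u_j$ are linearly independent.

Different indices $j$ use independent inputs, which gives (a). Applying (8) to $z_h=u_j'B^hA\,e_j$, where $(A,B)$ are the parameters of $f$ and $e_j$ is the $j$th coordinate vector, gives (b). Property (c) follows from $\sqrt{1-|\lambda|^2}/(1-|\lambda|)\le\sqrt{2m}$. For (d), take $B$ from (7) and $\mu=0$. Let column $j\le d$ of $A$ be $c_{j\lambda_j}\sqrt{1-|\lambda_j|^2}\operatorname{Re}u_j$, and let the other columns be zero. □

*Proof of Proposition 5.*

*Construction.* Let $\Theta$ consist of all $(\mu,A,B)$ with $|||B|||\le\overline B$ and $\|f_\theta\|_*\le1$. This set is compact, and its forecasts are uniformly bounded for each $m$. Choose $L$ so that $L+x_{it}>|f_{\theta it}|$ always, and put $\omega=(\mathbf I-B)\mu-LA\mathbf 1$. Let

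$$\Delta=(1-\eta)\sigma_0\sqrt{2d\log J/T}.$$

Since $3a<1$, we have $\Delta m^{3/2}\to0$. In particular, by (c), $\Delta F_{it}^{\mathbf v}\to0$ uniformly.

Let the $U_{it}$ be i.i.d. uniform on $[0,1]$ and independent of $x$. Define $P_{\mathbf v}$ by

$$\xi_{it}=\tau-I(U_{it}<\tau-\Delta F_{it}^{\mathbf v}),\qquad Y_{it}=\frac{L+x_{it}}{\xi_{it}}.$$

Then $s(Y_t)=L\mathbf 1+x_t$, in agreement with (2). Given $x$, the $\xi_{it}$ are independent, with mean $\Delta F_{it}^{\mathbf v}$ and variance $\tau(1-\tau)+o(1)$. The difference $Y_{it}-f_{\theta it}$ has the sign of $\xi_{it}$. Hence

$$l_t(\theta)=L+\frac{\mathbf 1'x_t}N-\frac{\xi_t'f_{\theta t}}N,\qquad\overline R(\theta)=L-\Delta\langle F^{\mathbf v},f_\theta\rangle.\tag{9}$$

By (a) and (d), $F^{\mathbf v}$ belongs to the class and has norm one. Therefore

$$\overline R(\theta)-\inf_\Theta\overline R=\Delta\big(1-\langle F^{\mathbf v},f_\theta\rangle\big).\tag{10}$$

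*Verification of Condition 1.* Parts (i) and (ii) hold by construction for a suitable $\kappa$.

For (iii), replace $(x_t)_{t\le0}$ by an independent copy. This produces a copy of $(Y_t)_{t\ge1}$ that is independent of the past. By (c), it differs from the original at time $t$ with probability at most $C\Delta\sqrt m\,\overline B^{\,t-1}$. Summing over $t\ge h$ gives $\beta(h)\le C\Delta m^{3/2}e^{-h/m}$.

For (iv), let $f$ be a forecast, a difference of forecasts or a menu filter. Let $g$ be $F^{\mathbf v}$ or a menu filter. Then

$$\operatorname{Var}\sum_{t=1}^ng_t'f_t\le Cmn\|f\|_*^2.\tag{11}$$

To see this, write the stacked vectors $(g_t)_{1\le t\le n}$ and $(f_t-\mathbb Ef_t)_{1\le t\le n}$ as $\mathbf Gx$ and $\mathbf Fx$. By (c) and Young's inequality, the $\ell_2$ operator norm of $\mathbf G$ is at most $C\sqrt m$. Also $\|\mathbf F\|_F^2\le Cn\|f\|_*^2$. For bounded, centered i.i.d. inputs, the quadratic form $x'\mathbf G'\mathbf Fx$ has variance at most $C\|\mathbf G'\mathbf F\|_F^2$. The term involving $\mathbb Ef_t$ has variance at most $Cmn\|\mathbb Ef_t\|_2^2$. This proves (11).

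Conditioning on $x$ now gives

$$\operatorname{Var}\sum_{t=1}^n\frac{\xi_t'f_t}N\le\big(\sigma_0^2+o(1)+C\Delta^2m\big)n\|f\|_*^2\le(1+\eta)^2\sigma_0^2n\|f\|_*^2.$$

The sum of the terms $\mathbf 1'x_t/N$ in (9) has standard deviation at most $\eta\sqrt n$, and it cancels in loss differences. Since $\|f_\theta-f_{\dot\theta}\|_*\le2$, part (iv) holds for $\kappa\ge2$.

*The oracle cannot be recovered.* Let the estimator also observe the entire sequence $x$. Fix $j$ and the indices $v_i$ for $i\ne j$. Let $P_\circ$ be the law obtained by deleting $g_{jv_j}$ from $F^{\mathbf v}$. It does not depend on $v_j$. Let $\mathcal L$ be the log likelihood ratio of $P_{\mathbf v}$ to $P_\circ$ for $(x,\xi_0,\dots,\xi_T)$, and put $\Sigma=\sum_{t=0}^T\|g_{jv_j,t}\|_2^2$.

All Bernoulli probabilities under both laws tend uniformly to $\tau$. A Taylor expansion gives, under $P_{\mathbf v}$,

$$\mathbb E[\mathcal L\mid x]=(1+o(1))\frac{\Delta^2\Sigma}{2\tau(1-\tau)},\qquad\operatorname{Var}(\mathcal L\mid x)\le C\Delta^2\Sigma.$$

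By (a) and (11), $\Sigma/T\to N/d$ in probability. Chebyshev's inequality then shows that $\mathcal L/\log J\to(1-\eta)^2$ in probability, uniformly in $\mathbf v$.

Define the data dependent list
$$\mathcal V_j=\{v:\langle g_{jv},f_{\tilde\theta}\rangle>\eta/d\},$$
where the inner product is computed at a fixed parameter and then evaluated at $\tilde\theta$. By (b), $|\mathcal V_j|\le C$. Changing measure on the event $\{\mathcal L\le(1-\eta)\log J\}$ gives

$$\frac1J\sum_{v_j=1}^JP_{\mathbf v}(v_j\in\mathcal V_j)\le J^{-\eta}\,\mathbb E_\circ|\mathcal V_j|+o(1)=o(1).$$

Average over the other indices and take a union bound over $j$. With probability tending to one, $\langle F^{\mathbf v},f_{\tilde\theta}\rangle\le\eta$. The claim follows from (10). □

*Proof of Corollary 1.* The matrix $B$ has a single real eigenvalue, so there are at most $C\log m$ codes in the proof of Proposition 2. For the lower bound, take $d=1$, $J=\lfloor\log_2m\rfloor$ and
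$$g_{v,t}=\eta^{-1}\sqrt{1-b_v^2}\sum_{h\ge0}b_v^hx_{t-1-h},\qquad b_v=1-2^{-v}.$$
These are pooled forecasts. They form a menu by the Gram matrix bound above, applied to $z_h=\operatorname{tr}(B^hA)$. The proof of Proposition 5 is unchanged. □

## B Spectra of contractions

A contraction $B$ has bounded powers, so its eigenvalues of modulus one are semisimple. Along a suitable sequence $n\to\infty$, their $n$th powers all tend to one. Along that sequence $B^n$ converges to the spectral projection $\Pi(B)$ associated with these eigenvalues. In particular, $\Pi(B)$ is a contraction.

**Lemma B.1.** *For $\ell_2$, $r=\lfloor N/2\rfloor$. For $\ell_q$ with $q\in[1,\infty]\setminus\{2\}$, $r=0$ and $\nu=N$.*

*Proof.* The eigenvalues in Definition 1 and their conjugates are distinct, so $2r\le N$. For $\ell_2$, block diagonal rotations attain $\lfloor N/2\rfloor$. Ranks increase strictly along a chain of projections, so $\nu\le N$. For $\ell_q$, coordinate projections attain $N$.

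It remains to show that, for $q\ne2$, an eigenvalue $\lambda$ of modulus one of a contraction $B$ is a root of unity.

For $q\in\{1,\infty\}$, let $w$ be a left eigenvector. The image of the unit ball under $x\mapsto w'x$ is a polygon or a nondegenerate segment in $\mathbb C$, and multiplication by $\lambda$ maps it into itself. This multiplication permutes its finitely many points of largest modulus, so $\lambda$ is a root of unity.

For other $q\ne2$, two classical facts apply. The range of a norm one projection in $\ell_q^N$ is isometric to some $\ell_q^n$ (Lindenstrauss and Tzafriri, 1977, Theorem 2.a.4), and the linear isometries of $\ell_q^n$ are signed permutations. On the range of $\Pi(B)$, the contraction $B$ is an isometry, since a subsequence of its powers tends to the identity. It therefore has finite order there. □

**Lemma B.2 (Angles).** *There is $K$, depending only on the norm, with the following property. Let $n\ge1$, and let a contraction have eigenvalues $\lambda_j=|\lambda_j|\mathrm e(\varphi_j)$, $j=1,\dots,r+1$, with $1-|\lambda_j|\le1/n$. Then some nonzero $z\in\mathbb Z^{r+1}$ satisfies*

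$$\|z\|_\infty\le K,\qquad\operatorname{dist}(z'\varphi,\mathbb Z)\le K/n.$$

*Proof.* Suppose that a counterexample $(B,n,\varphi)$ exists for every integer $K$. Necessarily $n>2K$. Let $n'=\lceil n/\sqrt K\rceil$. For each fixed integer vector $z\neq0$ and all large $K$,

$$\Big|\frac1{n'}\sum_{h=1}^{n'}\mathrm e(hz'\varphi)\Big|\le\frac1{2n'\operatorname{dist}(z'\varphi,\mathbb Z)}\le\frac1{2\sqrt K}.$$

By Weyl's criterion, the points $h\varphi$, $h\le n'$, become equidistributed modulo one as $K\to\infty$.

Fix $\varphi^*\in\mathbb R^{r+1}$ whose coordinates, together with 1, are rationally independent. Choose $h_K\le n'$ with $h_K\varphi\to\varphi^*$ modulo one. Also $|\lambda_j|^{h_K}\ge1-n'/n\to1$. Any limit point of $B^{h_K}$ is then a contraction with eigenvalues $\mathrm e(\varphi_1^*),\dots,\mathrm e(\varphi_{r+1}^*)$. This contradicts the definition of $r$. □

**Lemma B.3 (Decay rates).** *There is $K$, depending only on the norm, such that no contraction has eigenvalues $\lambda_1,\dots,\lambda_{\nu+1}$ whose gaps $\gamma_j=1-|\lambda_j|$ satisfy $0<K\gamma_j<\gamma_{j+1}$ for all $j\le\nu$.*

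*Proof.* Suppose that such a contraction $B$ exists for every integer $K$. Set $h_j=\lceil(\gamma_j\gamma_{j+1})^{-1/2}\rceil$ for $j\le\nu$, and $h_{\nu+1}=0$. These integers are nonincreasing in $j$. As $K\to\infty$,

$$|\lambda_j|^{h_j}\to1\quad(j\le\nu+1),\qquad|\lambda_{j+1}|^{h_j}\to0\quad(j\le\nu).$$

Pass to a subsequence along which $B^{h_j}\to C_j$ and $B^{h_j-h_{j+1}}\to D_j$. We may also assume that each $\lambda_j$ occupies a fixed position when the eigenvalues are ordered by decreasing modulus. The limits are commuting contractions, and $C_j=D_jC_{j+1}$.

Put $P_j=\Pi(C_j)$. Its rank is at least the position of $\lambda_j$ and, for $j\le\nu$, less than the position of $\lambda_{j+1}$. So the $P_j$ are distinct, nonzero, commuting contractive projections. Finally,

$$C_j^n(\mathbf I-P_{j+1})=D_j^nC_{j+1}^n(\mathbf I-P_{j+1})\to0\quad\text{as }n\to\infty,$$

so $P_jP_{j+1}=P_j$. This is a chain of length $\nu+1$, contradicting the definition of $\nu$. □
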